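\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Sec}[1]{Sec.~\ref{#1}}
\newcommand{\Eq}[1]{Eq.~(\ref{#1})}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\Ev}{\mathcal P}
\newcommand{\Ob}{\mathcal O}
\newcommand{\mm}{\mathfrak m}
\newcommand{\lat}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\EMD}{EMD}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\codim}{codim}

\newtheorem*{resthm}{Jet Resolution Theorem}
\newtheorem*{lowthm}{Latent Dimension Theorem}
\newtheorem*{nbthm}{Neighborly Embedding Theorem}
\newtheorem*{certdec}{Certified Observable Decomposition}
\newtheorem*{countlem}{Counting Lemma}
\newtheorem*{collem}{Collinear Limit Lemma}
\newtheorem*{diplem}{Collision Lemma}

\title{Four Filters per Particle:\\
The Asymptotic Latent Dimension of\\ Energy Flow Networks for Jets}
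\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Energy Flow Network compresses a jet into $\ell$ energy-weighted sums of angular filters.
We determine to leading order how large $\ell$ must be, in the worst case, for jets with at most $M$ particles in a compact planar region with nonempty interior.
At most $4M+\sqrt{8M}$ polynomial filters suffice to distinguish every such jet from every other energy flow, however many particles the other flow contains.
The reconstruction is H\"older stable, with a constant that depends on $M$.
Conversely, $4M-O(\log M)$ continuous filters are needed just to approximate every infrared- and collinear-safe observable uniformly on $M$-particle jets, even if the filters are chosen anew for each observable.
Our filters form an $M$-neighborly embedding of a surface.
Perles asked in 1982 for the smallest dimension of a space containing an $M$-neighborly $d$-dimensional manifold, and the earlier upper bounds known to us are quadratic in $M$.
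We show that the answer is $(4+o(1))M$ for surfaces, and that it lies between $(d+1)M$ and $(7d+2)M$ for all $d$ and $M$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A jet is observed as a collection of particles with energy fractions $z_i$ and positions $\hat p_i$ in the rapidity-azimuth plane.
Komiske, Metodiev, and Thaler~\cite{efn}, adapting Deep Sets~\cite{deepsets}, argued that infrared- and collinear-safe (IRC-safe) observables can be approximated by an Energy Flow Network (EFN):
\begin{equation}
\label{eq:efn}
F\Big(\sum_i z_i\,\Phi(\hat p_i)\Big),\qquad \Phi:\R^2\to\R^\ell,\quad F:\R^\ell\to\R.
\end{equation}
The components of $\Phi$ are called filters, and $\ell$ is the latent dimension.
Their argument gives no value for $\ell$, which they and later authors~\cite{moments} chose by numerical scans.
In this paper, we ask how many filters it takes to capture $M$ particles.

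The answer could depend strongly on the meaning of ``capture.''
Write a position as a complex number $w$ and take as filters the real and imaginary parts of $w,w^2,\ldots,w^{2M-1}$.
By Prony's classical argument, these $4M-2$ filters tell any two $M$-particle jets apart.
They are harmonic functions, though, so they cannot tell a single particle from a uniform ring of radiation centered on it.
Since an EFN accepts events of any multiplicity, it is natural to demand more: the latent vector of an $M$-particle jet should be shared by \emph{no other energy flow}.
We say that such filters \emph{resolve} $M$ particles.

This demand leads to an old problem in convex geometry.
Because of the energy weighting in \Eq{eq:efn}, the latent vectors fill out the convex hull of the surface traced by $\Phi$.
The surface is called \emph{$M$-neighborly} if each nonempty set of at most $M$ of its points is the exact contact set of a supporting hyperplane, and in that case the filters resolve $M$ particles.
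In 1982, Perles asked for the smallest dimension of a space containing an $M$-neighborly $d$-dimensional manifold (see Ref.~\cite{kw}).
Counting parameters gives a lower bound of order $dM$.
Vassiliev~\cite{vassiliev} obtained stronger lower bounds, still linear in $M$, under an additional stability assumption.
The best general upper bound known to us is $2M(M-1)d$, due to Kalai and Wigderson~\cite{kw}.
In the plane, squared moduli of complex polynomials give $M^2+2M$.
A quadratic number of measurements is also used in the recovery of positive point sources from images without a separation assumption~\cite{ebt}.

We show that the quadratic growth is unnecessary.
To leading order, excluding all competing energy flows costs no more than excluding those with $M$ particles.
Below, $\lat{\Phi}{\E}$ is the latent vector of an event $\E$ of unit total energy, and $\EMD$ is the energy mover's (1-Wasserstein) distance.

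\begin{resthm}
Let $X\subset\R^2$ be compact, let $M\ge1$, and set $\ell=4M+2\lfloor\sqrt{2M}\rfloor$.
There is a map $\Phi:X\to\R^\ell$, with polynomial components of degree at most $4M+1$, that is $M$-neighborly on $X$.
Moreover, for a constant $C$ depending on $M$, $X$, and $\Phi$,
\begin{equation}
\label{eq:holder}
\EMD(\E,\E')\le C\,\big|\lat{\Phi}{\E}-\lat{\Phi}{\E'}\big|^{1/(2M)}
\end{equation}
whenever $\E$ has at most $M$ particles and $\E'$ is an arbitrary event in $X$.
\end{resthm}

An $M$-particle jet has only $3M-1$ parameters, so one might hope to replace the coefficient 4 by 3.
This is impossible even for much weaker tasks.
Let $\alpha(M)\le 1+\log_2M$ be the number of ones in the binary expansion of $M$.
Throughout, an IRC-safe observable means an EMD-continuous function of the event.

\begin{lowthm}
Let $X\subset\R^2$ be compact with nonempty interior.
\begin{enumerate}
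\item[(a)] If a continuous map from events with at most $M$ particles to $\R^\ell$ is injective, then $\ell\ge4M-\alpha(M)-1$.
\item[(b)] If $\ell$ continuous filters resolve $M$ particles, then $\ell\ge4M-\alpha(M)$.
\item[(c)] For $M\ge2$, there is an IRC-safe observable that no EFN with continuous filters and $\ell<4M-\alpha(M-1)-5$ approximates to within $1$ on all events with at most $M$ particles.
\end{enumerate}
\end{lowthm}

These bounds are collected in Table~\ref{tab:bounds}.
For $M=64$, for instance, the smallest neighborly latent space has dimension between 255 and 278, whereas $M^2+2M=4224$.
A cylinder of bounded rapidity is homeomorphic to a planar annulus, so the table also applies to whole events at a hadron collider.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
\bf Requirement for $M$ particles & \bf Filters needed & \bf Filters sufficient\\
\hline\hline
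Approximate each observable & $4M-\alpha(M-1)-5$ & $4M-2$ (Prony)\\
Separate $M$-particle jets & $4M-\alpha(M)-1$ & $4M-2$ (Prony)\\
Resolve them among all flows & $4M-\alpha(M)$ & $4M+2\lfloor\sqrt{2M}\rfloor$\\
Be $M$-neighborly & $4M-\alpha(M)$ & $4M+2\lfloor\sqrt{2M}\rfloor$\\
\hline
\end{tabular}
\caption{Latent dimensions for continuous filters on a compact planar region with nonempty interior, for $M\ge2$.
Every entry is $4M+o(M)$.
The second row is exact when $M$ is a power of two.}
\label{tab:bounds}
\end{table}

A second construction, with a larger constant, works in every dimension.
It answers Perles's question up to an absolute constant factor.

\begin{nbthm}
For all $d,M\ge1$, there is a polynomial embedding $\R^d\to\R^{(7d+2)M}$ that is $M$-neighborly on all of $\R^d$.
A continuous $M$-neighborly map from a $d$-dimensional ball to $\R^\ell$ must have $\ell\ge(d+1)M$.
\end{nbthm}

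Our proofs borrow from the theory of $k$-regular maps, which send any $k$ distinct points to linearly independent vectors.
Buczy\'nski, Januszkiewicz, Jelisiejew, and Micha{\l}ek~\cite{bjjm} constructed such maps by restricting generic polynomials to a small ball and controlling the collisions of $k$ points with punctual Hilbert schemes.
We follow that strategy in the plane.
The new difficulty is that the competing event has unboundedly many particles.
Our main step shows that, in the collinear limit, positivity of energy forces the difference of the two events to have rank at most $2M+O(\sqrt M)$ nonetheless.
For the lower bounds, we transfer the obstruction of Cohen and Handel~\cite{ch} from signed weights to positive energies.

Related questions have been studied in machine learning.
For measures with $M$ atoms in $\R^d$, Amir et al.~\cite{amir} placed the dimension needed for injectivity between roughly $(d+1)M$ and $2(d+1)M$.
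For unweighted sets, lower bounds on approximation appear in Refs.~\cite{wagstaff,syed}.
Our proof of part (c) takes from Ref.~\cite{syed} the device of using one particle as a label.

We set up the geometry of latent spaces in \Sec{sec:geometry}.
The three theorems are then proved in turn in Secs.~\ref{sec:plane}, \ref{sec:lower}, and~\ref{sec:anyd}.
\Sec{sec:conc} discusses limitations and open questions.

\section{The geometry of latent spaces}
\label{sec:geometry}

\subsection{Events and filters}

Let $X\subset\R^d$ be compact.
An \emph{event}, or energy flow, is a Borel probability measure $\E$ on $X$.
We write $\Ev$ for the set of all events and $\Ev_M$ for those supported on at most $M$ points, $\E=\sum_{i=1}^M z_i\,\delta_{\hat p_i}$.
For a continuous function $f$, let $\lat{f}{\E}=\int f\,d\E$.
Both $\Ev$ and $\Ev_M$ are compact in the metric
\begin{equation}
\label{eq:emd}
\EMD(\E,\E')=\sup\big\{\lat{\psi}{\E'}-\lat{\psi}{\E}\;:\;\psi:\R^d\to\R\text{ is 1-Lipschitz}\big\},
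\end{equation}
which induces weak convergence.
The formulation of IRC safety as continuity in this metric comes from Ref.~\cite{hidden}; we require continuity at every event.

For a continuous map $\Phi:X\to\R^\ell$, let $V$ be the span of the filters and the constant function~1.
We say that $\Phi$
\begin{itemize}
\item \emph{separates} $M$ particles if $\E\mapsto\lat{\Phi}{\E}$ is injective on $\Ev_M$;
\item \emph{resolves} $M$ particles if $\lat{\Phi}{\E}=\lat{\Phi}{\E'}$, with $\E\in\Ev_M$ and $\E'\in\Ev$, forces $\E=\E'$;
\item is \emph{$M$-neighborly} if every set $A\subset X$ with $1\le|A|\le M$ is the exact zero set of a nonnegative function $f_A\in V$.
\end{itemize}
The last definition also makes sense for $X=\R^d$.

Each property implies the one above it.
Suppose that $\Phi$ is $M$-neighborly, that $\E\in\Ev_M$ has support $A$, and that $\E'$ has the same latent vector.
Then $\lat{f_A}{\E'}=0$, so $\E'$ is supported in $A$.
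Integrating $f_{A\setminus\{a\}}$, with $f_\emptyset=1$, shows that the two events have the same energy at each $a\in A$.

If $\Phi$ separates $M$ particles, then it embeds the compact set $\Ev_M$ in $\R^\ell$.
By the Tietze extension theorem, every IRC-safe observable then agrees on $\Ev_M$ with $F(\lat{\Phi}{\E})$ for some continuous $F$.
This applies to the harmonic filters of \Sec{sec:intro}.
Indeed, the difference of two events in $\Ev_M$ has at most $2M$ atoms, and the Vandermonde matrix of $1,w,\ldots,w^{2M-1}$ at these atoms has full rank.

\subsection{Choosing generic filters}

Both of our constructions select polynomials by the following standard argument.

\begin{countlem}
Let $T$ be a semialgebraic set of dimension less than $k$.
For $t\in T$, let $H_t\subset\R^N$ be a linear subspace of codimension at least $k$, depending semialgebraically on $t$.
Then almost every point of $\R^N$ lies in none of the $H_t$.
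\end{countlem}

\noindent
To see this, note that the set of pairs $(t,v)$ with $v\in H_t$ has dimension at most $\dim T+N-k<N$.
Projection does not increase the dimension of a semialgebraic set~\cite{bcr}, so its image in $\R^N$ has measure zero.

\section{Resolving jets with polynomial filters}
\label{sec:plane}

We prove the Jet Resolution Theorem on a small closed disc $B_\epsilon$ of radius $\epsilon$ about the origin.
This is enough, because any compact $X$ can be rescaled into $B_\epsilon$, which preserves polynomial degrees and multiplies the EMD by a constant.

\subsection{Positivity and rank}

Let $\mathcal R=\R[x_1,x_2]$, let $\mm=(x_1,x_2)$ be the ideal of polynomials vanishing at the origin, and let $\Pi_s$ be the space of polynomials of degree at most $s$.
Fix $n=4M+1$ and a norm on the dual space $\Pi_n^*$.
For a finite set $A\subset B_\epsilon$, define a convex cone and its dual:
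\begin{align}
\Pos(A,\epsilon)&=\{f\in\Pi_n\;:\;f\ge0\text{ on }B_\epsilon,\ f=0\text{ on }A\},\\
\Pos(A,\epsilon)^*&=\{L\in\Pi_n^*\;:\;L(f)\ge0\text{ for all }f\in\Pos(A,\epsilon)\}.
\end{align}
If $\E$ is supported on $A$ and $\E'$ is any event in $B_\epsilon$, then integration against $\E'-\E$ belongs to $\Pos(A,\epsilon)^*$.
Our aim is to choose filters that detect every nonzero element of these dual cones.

We extend each $L\in\Pi_n^*$ to $\mathcal R$ by setting it to zero on monomials of degree greater than $n$.
The \emph{rank} of $L$ is the rank of the bilinear form $(f,g)\mapsto L(fg)$ on $\mathcal R$.
Equivalently, it is the codimension of the ideal
\begin{equation}
J_L=\{f\in\mathcal R\;:\;L(fg)=0\text{ for all }g\in\mathcal R\},
\end{equation}
which contains $\mm^{n+1}$.

\subsection{Taking the collinear limit}

The following statement controls all competitors at once, regardless of their multiplicity.

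\begin{collem}
Let $\epsilon_j\to0$, and let $A_j\subset B_{\epsilon_j}$ satisfy $1\le|A_j|\le M$.
If $L_j\in\Pos(A_j,\epsilon_j)^*$ converges to $L$, then the rank of $L$ is at most
\begin{equation}
\label{eq:r}
r=2M+1+\lfloor\sqrt{2M}\rfloor.
\end{equation}
\end{collem}

\begin{proof}
We first attach an ideal to the colliding points.
Pass to a subsequence along which $|A_j|=m$ is constant.
For $s\ge m-1$, the polynomials in $\Pi_s$ that vanish on $A_j$ form a subspace of codimension $m$.
By compactness of Grassmannians, we may assume that these subspaces converge for $s=2M$ and for $s=2M-1$.
Call the limits $W\subset\Pi_{2M}$ and $W'\subset\Pi_{2M-1}$.
Each has codimension $m$, and by construction $W'\subset W$ and $x_iW'\subset W$.

Every monomial $x_{i_1}\cdots x_{i_t}$ with $M\le t\le2M$ lies in $W$.
To see this, shift each of its first $m$ factors by a constant so that the $k$-th factor vanishes at the $k$-th point of $A_j$.
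The product vanishes on $A_j$ and converges to the monomial.
Hence the subspace
\begin{equation}
I=W+\mm^{2M+1}
\end{equation}
contains $\mm^M$, and it has codimension $m$ in $\mathcal R$.
It also contains $W'+\mm^{2M}$, which has the same codimension, so the two are equal.
This second description gives $x_iI\subset I$, so $I$ is an ideal.

Next we use positivity.
Any $g\in W$ is a limit of polynomials $g_j\in\Pi_{2M}$ vanishing on $A_j$.
Both polynomials $(\epsilon_j\pm x_i)\,g_j^2$ belong to $\Pos(A_j,\epsilon_j)$, and therefore
\begin{equation}
\big|L_j(x_i\,g_j^2)\big|\le\epsilon_j\,L_j(g_j^2)\longrightarrow0.
\end{equation}
Thus $L(x_ig^2)=0$, and polarization gives
\begin{equation}
\label{eq:kill}
L(x_i\,g\,h)=0\qquad(i=1,2)
\end{equation}
for all $g,h\in W$.
Every monomial of degree between $2M+1$ and $4M+1$ can be written as $x_igh$, where $g$ and $h$ are monomials of degree between $M$ and $2M$.
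It follows that $L$ vanishes on $\mm^{2M+1}$, and so \Eq{eq:kill} holds for all $g,h\in I$.

Since $\mm I=x_1I+x_2I$, the bilinear form of $L$ vanishes on $\mm I\times I$.
A bilinear form that vanishes on a product of two subspaces has rank at most the sum of their codimensions.
Consequently,
\begin{equation}
\label{eq:rank}
\operatorname{rank}L\le\codim\mm I+\codim I=2m+\dim(I/\mm I).
\end{equation}

Finally, $\dim(I/\mm I)$ is at most the size $k$ of a minimal Gr\"obner basis of $I$, because any generating set of $I$ spans this quotient.
As $I$ has finite codimension, the leading monomials $x_1^{a_t}x_2^{b_t}$ of the basis can be ordered so that $0=a_1<\cdots<a_k$ and $b_1>\cdots>b_k=0$.
The monomials divisible by none of them form a basis of $\mathcal R/I$.
Counting these gives
\begin{equation}
m=\sum_{t=1}^{k-1}(a_{t+1}-a_t)\,b_t\ge\sum_{t=1}^{k-1}(k-t)=\frac{k(k-1)}2.
\end{equation}
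Hence $k\le1+\lfloor\sqrt{2M}\rfloor$, and \Eq{eq:rank} yields the claim.
\end{proof}

\subsection{Constructing the filters}

We now count the functionals of low rank.
The input is a theorem of Brian\c con and Iarrobino~\cite{briancon,iarrobino}:
\emph{the ideals of codimension $k\ge1$ in $\mathbb C[x_1,x_2]$ that contain a power of $(x_1,x_2)$ form a projective variety of dimension $k-1$.}
The corresponding ideals of $\mathcal R$ are real points of this variety, so they form a real algebraic set of dimension at most $k-1$.

Let $Z\subset\Pi_n^*$ consist of the functionals of rank at most $r$ with $L(1)=0$.
It is a cone defined by polynomial equations.
An element of $Z$ of rank $k\ge1$ is a functional on the $k$-dimensional space $\mathcal R/J_L$ that vanishes on the nonzero vector 1.
There are at most $k-1$ parameters for the ideal and $k-1$ more for the functional, so
\begin{equation}
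\dim Z\le2r-2=4M+2\lfloor\sqrt{2M}\rfloor=\ell.
\end{equation}
The unit vectors of $Z$ thus form a set of dimension less than $\ell$.
For each of them, the equation $L(\Phi)=0$ imposes $\ell$ independent linear conditions on $\Phi\in(\Pi_n)^\ell$.
By the Counting Lemma, almost every $\Phi$ has the following property: no nonzero functional of rank at most $r$ annihilates both 1 and $\Phi$.
Fix such a $\Phi$.

We claim that there are $\epsilon>0$ and $C_0$ such that
\begin{equation}
\label{eq:key}
\|L\|\le C_0\big(|L(1)|+|L(\Phi)|\big)\qquad\text{for all }L\in\Pos(A,\epsilon)^*,
\end{equation}
simultaneously for all $A\subset B_\epsilon$ with $1\le|A|\le M$.
If not, then for each $j$ there is a counterexample $L_j$ of unit norm with $\epsilon=1/j$ and $C_0=j$.
A subsequence converges to a unit vector $L$ that annihilates 1 and $\Phi$.
By the Collinear Limit Lemma, $L$ has rank at most $r$, contradicting the choice of $\Phi$.

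Neighborliness follows by duality.
A functional that is nonnegative on the convex cone $V+\Pos(A,\epsilon)$ annihilates $V$ and lies in $\Pos(A,\epsilon)^*$, so it is zero by \Eq{eq:key}.
The cone is therefore dense in $\Pi_n$.
A dense convex subset of a finite-dimensional space is the whole space, so
\begin{equation}
\label{eq:whole}
V+\Pos(A,\epsilon)=\Pi_n.
\end{equation}
Applying this to $-\prod_{a\in A}|x-a|^2$, we find $f_A\in V$ and $p\in\Pos(A,\epsilon)$ with
\begin{equation}
f_A(x)=\prod_{a\in A}|x-a|^2+p(x).
\end{equation}
This function is nonnegative on $B_\epsilon$ and vanishes there exactly on $A$.
Hence $\Phi$ is $M$-neighborly on $B_\epsilon$.

In particular, $\Phi$ is injective.
Taking $A$ to be one interior point, \Eq{eq:whole} also shows that elements of $V$ attain every gradient at that point.
So $\Phi$ embeds the open disc as a smooth surface, as required in Perles's problem.

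\subsection{Stability}

It remains to prove \Eq{eq:holder}.
Moment comparisons of this kind are known on the line~\cite{wuyang}; we give a direct argument in the plane.
In this argument, $C$ denotes constants that are independent of the two events.

Let $\E\in\Ev_M$ and $\E'\in\Ev$.
Let $L$ be integration against $\E'-\E$, and put $\delta=|L(\Phi)|$.
Since the EMD is bounded, we may assume $\delta\le1$.
By \Eq{eq:key},
\begin{equation}
\label{eq:allmoments}
\|L\|\le C_0\,\delta.
\end{equation}
List the support of $\E$ as $a_1,\ldots,a_M$, with repetitions if necessary.
Let $b_0,\ldots,b_{2M-1}$ be this list with every entry doubled, and put $q(x)=\prod_{i=1}^M|x-a_i|^2$.

Take a 1-Lipschitz function $\psi$ with $\psi(0)=0$ and mollify it at a scale $0<h\le1$.
The result satisfies $|\psi-\psi_h|\le h$ and $\|D^k\psi_h\|\le Ch^{1-k}$ for $1\le k\le2M$.
The Newton formula for Kergin interpolation~\cite{micchelli} states that
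\begin{align}
\psi_h(x)={}&\sum_{k=0}^{2M-1}\int_{[b_0,\ldots,b_k]}D^k\psi_h\,(x-b_0,\ldots,x-b_{k-1})\nonumber\\
&+\int_{[b_0,\ldots,b_{2M-1},x]}D^{2M}\psi_h\,(x-b_0,\ldots,x-b_{2M-1}).
\end{align}
Here each derivative is evaluated at a convex combination of the bracketed points and applied to the listed vectors, and the weights of the combination are integrated over the standard simplex.
The first line is a polynomial $g\in\Pi_{2M-1}$ with coefficients bounded by $Ch^{1-2M}$.
The second line is bounded in absolute value by $Ch^{1-2M}q(x)$.
Since $q$ vanishes on the support of $\E$, \Eq{eq:allmoments} gives
\begin{equation}
\lat{\psi}{\E'}-\lat{\psi}{\E}\le2h+|L(g)|+Ch^{1-2M}L(q)\le2h+Ch^{1-2M}\delta.
\end{equation}
Choose $h=\delta^{1/(2M)}$, or let $h\to0$ if $\delta=0$, and take the supremum over $\psi$.
This completes the proof of the Jet Resolution Theorem.

No smooth filters have a larger exponent on a region with nonempty interior.
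Let $\E'$ be uniform on a segment of length $h$, and let $\E$ be its $M$-point Gauss quadrature rule.
Their moments agree through degree $2M-1$, so their latent vectors differ by $O(h^{2M})$, while their EMD is proportional to $h$.

\subsection{Certifying observables}

With resolving filters, the latent vector itself reveals whether an event is close to having $M$ particles.
Define
\begin{equation}
\tau_M(\E)=\min_{\E_0\in\Ev_M}\EMD(\E,\E_0),\qquad
\Delta(v)=\min_{\E_0\in\Ev_M}\big|v-\lat{\Phi}{\E_0}\big|.
\end{equation}
The first quantity is $M$-subjettiness~\cite{nsub}, with angular exponent one and axes optimized over $X$~\cite{hidden}.
The second is a continuous function on the latent space.

\begin{certdec}
Take $X$, $\Phi$, and $C$ as in the Jet Resolution Theorem.
For every event $\E$, with latent vector $v=\lat{\Phi}{\E}$,
\begin{equation}
\label{eq:tau}
\big(\tau_M(\E)/C\big)^{2M}\le\Delta(v)\le\operatorname{Lip}(\Phi)\,\tau_M(\E).
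\end{equation}
For every observable $\Ob$ that is 1-Lipschitz in the EMD, there is a continuous $F$ such that, for every event,
\begin{equation}
\label{eq:cert}
0\le F(v)-\Ob(\E)\le2C\,\Delta(v)^{1/(2M)}.
\end{equation}
\end{certdec}

\noindent
The two sides of \Eq{eq:tau} follow from Eqs.~(\ref{eq:holder}) and~(\ref{eq:emd}).
For \Eq{eq:cert}, set
\begin{equation}
F(v)=\min_{\E_0\in\Ev_M}\Big[\Ob(\E_0)+C\,\big|v-\lat{\Phi}{\E_0}\big|^{1/(2M)}\Big].
\end{equation}
By \Eq{eq:holder}, the bracket is at least $\Ob(\E)$ for every $\E_0$.
For an $\E_0$ attaining $\Delta(v)$, the same inequality bounds the bracket by $\Ob(\E)+2C\Delta(v)^{1/(2M)}$.
The network is therefore exact on $\Ev_M$, and on other events its latent vector determines a bound on its error.

\section{Topological lower bounds}
\label{sec:lower}

\subsection{A family of dipoles}

Consider the space of unordered $M$-point subsets $A$ of an open disc, which is homeomorphic to the corresponding space for the plane.
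Let $\xi$ be the real vector bundle over it whose fiber at $A$ is $\R^A$.
We use two facts from Cohen and Handel~\cite{ch}:
\emph{the bundle $\xi\oplus\xi$ is trivial, and the Stiefel--Whitney class $w_{M-\alpha(M)}(\xi)$ is nonzero.}

\begin{diplem}
Let $X\subset\R^2$ be compact with nonempty interior.
There is a compact set $\Gamma\subset\Ev_M\times\Ev_M$ of pairs of distinct events with the following property.
If $\ell\le4M-\alpha(M)-2$, then every continuous $\Psi:\Ev_M\to\R^\ell$ has $\Psi(\E)=\Psi(\E')$ for some $(\E,\E')\in\Gamma$.
\end{diplem}

\begin{proof}
Work with configurations in an open disc inside $X$.
A nonzero mod 2 cohomology class is nonzero on some cycle, so there is a compact polyhedron $Y$ of configurations on which $w_{M-\alpha(M)}(\xi)\neq0$.
Choose $\rho>0$ so that, for every $A\in Y$, the closed discs of radius $\rho$ about the points of $A$ are disjoint and lie in $X$.

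Let $S$ be the unit sphere bundle of $\eta=\xi\oplus\xi\oplus\xi$ over $Y$.
A point $u\in S$ consists of a configuration $A$ and a unit vector $(s_a,\zeta_a)_{a\in A}$, with $s_a\in\R$ and $\zeta_a\in\R^2$.
We write $-u$ for the opposite vector over the same $A$.
Define a nonnegative measure with at most $M$ atoms by
\begin{equation}
\sigma(u)=\sum_{a\in A}t_a\,\delta_{a+\rho\,\zeta_a/t_a},\qquad t_a=|\zeta_a|+\max(s_a,0),
\end{equation}
omitting terms with $t_a=0$.
It depends continuously on $u$ in the weak topology.
In the disc about $a$, the difference $\sigma(u)-\sigma(-u)$ has total weight $s_a$ and first moment $2\rho\,\zeta_a$ relative to $a$.
Hence $\sigma(u)\ne\sigma(-u)$.

When $\sum_as_a=0$, these two measures have the same total mass, which must be positive because they differ.
Let $\Gamma$ be the set of all such pairs, normalized to unit mass.
It is compact and consists of pairs of distinct events.

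Given $\Psi$, define $\hat\Psi(t\E)=t\,(1,\Psi(\E))\in\R^{\ell+1}$ for $t\ge0$ and $\E\in\Ev_M$.
This is continuous, including at $t=0$, because $\Psi$ is bounded.
The map
\begin{equation}
u\longmapsto\hat\Psi(\sigma(u))-\hat\Psi(\sigma(-u))
\end{equation}
is odd, and any zero of it gives the desired pair in $\Gamma$.

Suppose that it has no zero.
It then defines a nowhere vanishing section of the sum of $\ell+1$ copies of the tautological line bundle over the projective bundle $S/\pm$.
If $e$ is the first Stiefel--Whitney class of that line bundle, this implies $e^{\ell+1}=0$.
On the other hand, by the projective bundle formula, integrating $e^{3M-1+j}$ over the fibers gives the degree-$j$ part of $w(\eta)^{-1}$.
Since $w(\xi)^2=1$, we have $w(\eta)^{-1}=w(\xi)^{-3}=w(\xi)$.
Taking $j=M-\alpha(M)$ shows that $e^{4M-\alpha(M)-1}\ne0$.
This contradicts $\ell+1\le4M-\alpha(M)-1$.
\end{proof}

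Part (a) of the Latent Dimension Theorem follows immediately.
It makes no use of the form of \Eq{eq:efn}, so it constrains every architecture whose event representation is continuous and injective on $\Ev_M$.

\subsection{Resolving filters}
\label{sec:boundary}

The following argument works in any dimension $d$.
Restrict filters that resolve $M$ particles to a closed ball, and take that ball as $X$.
The set $K$ of all latent vectors is compact and convex.
Replacing $\R^\ell$ by the affine hull of $K$ can only lower $\ell$, so we may assume that $K$ has nonempty interior.

Let $\mathcal U$ be the uniform energy flow on the ball.
Every interior point of $K$ can be written as $\lambda\lat{\Phi}{\mathcal U}+(1-\lambda)v$ with $v\in K$ and $0<\lambda<1$.
It is then the latent vector of an event outside $\Ev_M$, and hence of no event in $\Ev_M$.
So $\Ev_M$ embeds in the boundary of $K$, which is a topological sphere of dimension $\ell-1$.

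The space $\Ev_M$ is contractible, as one sees by moving all particles to the center.
Its image thus misses a point of the sphere, and we conclude that $\Ev_M$ embeds in $\R^{\ell-1}$.
For $d=2$, part (a) now gives $\ell-1\ge4M-\alpha(M)-1$, which is part (b).

\subsection{Filters adapted to one observable}

For part (c), choose a closed disc $X_0\subset X$ such that $X\setminus X_0$ is infinite.
Apply the Collision Lemma on $X_0$ with $M-1$ particles.
The two events in each pair of $\Gamma$ are distinguished by some continuous function.
By compactness and rescaling, there are finitely many continuous functions $\psi_1,\ldots,\psi_J$ on $X_0$ with
\begin{equation}
\label{eq:tests}
\max_j\big|\lat{\psi_j}{\E}-\lat{\psi_j}{\E'}\big|>2\qquad\text{for all }(\E,\E')\in\Gamma.
\end{equation}

Pick distinct points $y_1,\ldots,y_J\in X\setminus X_0$, and extend each $\psi_j$ continuously to $X$ so that it vanishes at all of them.
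Let $\chi_j$ be a continuous function that equals 1 at $y_j$ and vanishes on $X_0$ and at the other $y_k$.
The two-point energy correlator
\begin{equation}
\Ob(\E)=4\sum_{j=1}^J\lat{\psi_j}{\E}\,\lat{\chi_j}{\E}
\end{equation}
is IRC safe.
For every event $\E$ in $X_0$, it satisfies $\Ob(\tfrac12\E+\tfrac12\delta_{y_j})=\lat{\psi_j}{\E}$.

Now take any continuous filters with $\ell<4M-\alpha(M-1)-5$, that is, $\ell\le4(M-1)-\alpha(M-1)-2$.
Some pair $(\E,\E')\in\Gamma$ has equal latent vectors.
By linearity, so do the events $\frac12\E+\frac12\delta_{y_j}$ and $\frac12\E'+\frac12\delta_{y_j}$, which lie in $\Ev_M$.
For a suitable $j$, their values of $\Ob$ differ by more than 2, by \Eq{eq:tests}.
Any choice of $F$ therefore errs by more than 1 on one of them.
This completes the proof of the Latent Dimension Theorem.

\section{Neighborly embeddings in any dimension}
\label{sec:anyd}

The lower bound in the Neighborly Embedding Theorem is the familiar parameter count.
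Placing one particle of positive energy in each of $M$ disjoint open balls gives a cell of dimension $(d+1)M-1$ in $\Ev_M$.
By \Sec{sec:boundary}, this cell embeds in $\R^{\ell-1}$, so $\ell\ge(d+1)M$.

For the upper bound, we use polynomials in scalar projections of $\R^d$, an idea from Ref.~\cite{kw}.
Our projections are nonlinear, and there are only $2d$ of them.
They locate a set of $M$ points up to at most $M$ spurious points, which a second group of filters then removes.

In this section, $\Pi$ denotes the polynomials of degree at most $4M$ on $\R^d$.
These can take arbitrary values at $2M+1$ distinct points, using products of affine functions.
They can also take arbitrary values and gradients at $2M$ distinct points, using an affine function times a product of $2M-1$ squared distances.

\subsection{Limiting the spurious points}

For $u=(u_1,\ldots,u_{2d})\in\Pi^{2d}$ and a finite set $A\subset\R^d$, let
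\begin{equation}
\hat A=\{x\in\R^d\;:\;u_k(x)\in u_k(A)\text{ for every }k\}\supset A.
\end{equation}
We claim that almost every $u$ has three properties:
\begin{enumerate}
\item[(i)] the derivative $Du(x)$ is injective for every $x$;
\item[(ii)] $|u(x)|\ge c\,|x|^{4M}$ for some $c>0$ and all large $|x|$;
\item[(iii)] $|\hat A\setminus A|\le M$ whenever $|A|\le M$.
\end{enumerate}

Each follows from the Counting Lemma.
For (i), the equation $Du(x)\,\omega=0$ imposes $2d$ independent conditions on $u$, while the pairs $(x,\omega)$ with $|\omega|=1$ have $2d-1$ parameters.
For (ii), it suffices that the degree-$4M$ parts of the $u_k$ have no common zero on the unit sphere.
Such a zero imposes $2d$ conditions and has $d-1$ parameters.

If (iii) fails, then for some $m\le M$ there are distinct points $a_1,\ldots,a_m,b_1,\ldots,b_{M+1}$ and indices $i(j,k)$ such that
\begin{equation}
u_k(b_j)=u_k(a_{i(j,k)})\qquad(1\le j\le M+1,\ 1\le k\le2d).
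\end{equation}
For fixed points and indices, these $2d(M+1)$ linear conditions are independent, because the values of each $u_k$ at the points can be prescribed freely.
The points have at most $d(2M+1)<2d(M+1)$ parameters, and there are finitely many choices of $m$ and of the indices.
This proves the claim.

\subsection{Removing the spurious points}

Let $N=(3d+2)M$.
For almost every $v=(v_1,\ldots,v_N)\in\Pi^N$, we also have:
\begin{enumerate}
\item[(iv)] for any disjoint sets $A$ and $B$ of at most $M$ points each, linear combinations of the $v_j$ take arbitrary values and gradients on $A$, together with arbitrary values on $B$.
\end{enumerate}
A failure means that a nontrivial linear combination of these evaluations annihilates every $v_j$.
Such a combination is a nonzero functional on $\Pi$, so it imposes $N$ independent conditions on $v$.
It is specified by at most $2dM$ coordinates of points and, after normalization, at most $(d+2)M-1$ further parameters.
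The total is at most $N-1$, so the Counting Lemma applies.

Fix $u$ and $v$ satisfying (i)--(iv), and take the filters
\begin{equation}
\Phi=\Big(\big(u_k^{\,t}\big)_{1\le k\le2d,\ 1\le t\le2M},\ v_1,\ldots,v_N\Big).
\end{equation}
There are $4dM+N=(7d+2)M$ of them.
Given $A$ with $1\le|A|\le M$, let $P_k$ be the monic polynomial with a simple root at each distinct value in $u_k(A)$ and no other roots.
Then
\begin{equation}
G(x)=\sum_{k=1}^{2d}P_k(u_k(x))^2
\end{equation}
belongs to $V$, is nonnegative, and vanishes exactly on $\hat A$.
Its Hessian at $a\in A$ is $2\sum_kP_k'(u_k(a))^2\,\nabla u_k(a)\nabla u_k(a)^{\mathsf T}$, which is positive definite by (i).

By (iii) and (iv), there is a linear combination $g$ of the $v_j$ with zero value and gradient on $A$ and with $g=1$ on $\hat A\setminus A$.
The function $f_A=\lambda G+g$ lies in $V$ and vanishes on $A$.
For large $\lambda$, it is positive everywhere else:
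\begin{itemize}
\item Near $a\in A$, we have $G\ge c\,|x-a|^2$ and $|g|\le C|x-a|^2$, with $c>0$.
\item Near the points of $\hat A\setminus A$, we have $g>0$.
\item For large $|x|$, (ii) gives $G\ge c\,|x|^{8M}$, while $|g|\le C|x|^{4M}$.
\item On the remaining compact set, $G$ has a positive minimum and $g$ is bounded.
\end{itemize}
Thus $\Phi$ is $M$-neighborly on $\R^d$, and in particular injective.
It is a proper immersion by (i) and (ii), so it is an embedding.
This completes the proof of the Neighborly Embedding Theorem.

\section{Conclusions}
\label{sec:conc}

We have shown that the worst-case latent dimension of an EFN on $M$-particle jets is $4M+o(M)$.
The leading term is the same whether one asks only to approximate each IRC-safe observable with its own filters, or asks for one set of filters that identifies every $M$-particle jet among all energy flows.
The equality comes from positivity of energy, which limits how much an arbitrary competitor can contribute in the collinear limit.
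In geometric terms, we have settled Perles's problem asymptotically for surfaces, and up to a constant factor in all dimensions.

These results concern representation, and say nothing about training or about performance on a particular distribution of jets.
Our compactness argument gives no estimate for the radius $\epsilon$ or for the constant in \Eq{eq:holder}, so the filters may be poorly conditioned.
They also cannot be replaced exactly by the piecewise linear filters of a ReLU network.
Where such filters are affine, one particle has the same latent vector as a symmetric pair, an obstruction to injectivity noted in Ref.~\cite{amir}.

Two questions about the dimension remain open.
For neighborly surfaces, the correction to $4M$ lies between $-\alpha(M)$ and $\sqrt{8M}$, and we do not know its order.
For $d\ge3$, and for the full sphere that describes $e^+e^-$ events, the growth is linear in $M$ but its coefficient is undetermined.

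\end{document}
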